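# A short proof of asymptotic normality in generalized varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

Şentürk & Müller (2008) showed that their estimator for varying coefficient models with lagged, noisy predictors is asymptotically normal at each time point. We reprove this under their rank and second-moment conditions, for independent and identically distributed subjects with classical measurement errors, and restore a transpose missing from the limiting covariance. The proof rests on one elementary inequality that holds for every sample. It never inverts a random matrix, and it needs no limit theorem beyond the central limit theorem. It also bounds the linearization error explicitly at every sample size. As a complement, we close a gap in the proof of their expansion for the smoothed estimator, under uniform versions of the conditions, for interior points of an equidistant design and a symmetric, compactly supported kernel.

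*Some key words:* Central limit theorem; Instrumental variable; Longitudinal data; Measurement error; Smoothing.

## 1. Introduction

In a longitudinal study, the effect of a predictor may change over time and may arrive with a delay. Varying coefficient models (Hastie & Tibshirani, 1993) describe the first feature. To include the second, Şentürk & Müller (2008), abbreviated SM below, studied the model

$$y_i(t_j)=\beta_0(t_j)+\sum_{r=1}^p\beta_r(t_j)\,x_i(t_{j-q-r+1})+\epsilon_i(t_j),\tag{1}$$

where $i$ indexes subjects, $q$ is a lag and $p$ is a window width. Both $x_i$ and $y_i$ are recorded with error. SM modified the two-step method of Fan & Zhang (2000) by taking earlier predictor measurements as instruments, a device also found in Reiersøl (1941) and Griliches & Hausman (1986). Their main result, Theorem 1, is the asymptotic normality of the first-step estimator.

Several routes to such a result are known. SM expand the inverse of a sample moment matrix and establish its convergence through cofactors. The shortest route known to us is the textbook argument for instrumental variables (see White, 2001). It combines the central limit theorem with a law of large numbers, continuity of matrix inversion, the continuous mapping theorem and Slutsky's lemma. Xia, Wainwright & Newey (2024) obtain finite-sample bounds for bounded scores, again in terms of the inverse sample matrix.

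The work closest to ours is Kuchibhotla, Brown & Buja (2018, Theorem 8.1), on least squares. They control the linearization error by a deterministic inequality, which applies when the sample matrix is close enough to its target. A law of large numbers then shows that this event is likely. Like them, we start from the classical perturbation identity for a linear system, in which the error appears on both sides. Our simplification is to divide by the larger of the error and one, instead of solving for the error. The resulting inequality needs no exceptional event, and taking its expectation reduces the theorem directly to the central limit theorem.

The estimators and results are stated in §2, and §3 compares the arguments. Conditions and proofs are collected in the Appendix.

## 2. Estimation under measurement errors

### 2.1 Model and estimates

The recorded values are $x'_{ij}=x_i(t_j)+e_{xij}$ and $y'_{ij}=y_i(t_j)+e_{yij}$, for $j=1,\ldots,T$. The integers $p$ and $q$ are fixed and known. The following sampling model is in force throughout.

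Subjects are independent and identically distributed. Given the trajectory $x_i$, the error $\epsilon_i(t_j)$ has mean zero and variance $\delta_j$. The errors $e_{xij}$ and $e_{yij}$ are centred, with variances $\sigma_x^2$ and $\sigma_y^2$, and are independent of one another and of $(x_i,\epsilon_i)$. Values are missing completely at random. We condition on the pattern of missing values, which fixes the sample sizes and leaves the other distributions unchanged.

SM leave some of this implicit. Apart from independent and identically distributed sampling, we use it only to derive the two moment identities (A.1), which their proof also uses.

Fix $j$ with $q+2p\le j\le T$. Let $m=n_{j-p,j}$ be the number of subjects with complete data for the regressions at both $t_j$ and $t_{j-p}$, and label these subjects $1,\ldots,m$. Their regressors and instruments are

$$v_i=(1,x'_{i,j-q},\ldots,x'_{i,j-q-p+1})^{\mathrm T},\qquad z_i=(1,x'_{i,j-q-p},\ldots,x'_{i,j-q-2p+1})^{\mathrm T}.$$

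Written as a sum over subjects, equation (6) of SM defines $b_{qp}(t_j)=(b_{0j},\ldots,b_{pj})^{\mathrm T}$ as the solution of $\sum_i z_i(y'_{ij}-v_i^{\mathrm T}b)=0$. With $\beta=(\beta_0,\ldots,\beta_p)^{\mathrm T}$ and $u_i=y'_{ij}-v_i^{\mathrm T}\beta(t_j)$, this reads

$$\tilde{\mathcal X}_j\{b_{qp}(t_j)-\beta(t_j)\}=\frac1m\sum_{i=1}^m z_iu_i,\qquad \tilde{\mathcal X}_j=\frac1m\sum_{i=1}^m z_iv_i^{\mathrm T}.\tag{2}$$

### 2.2 Asymptotic properties

The matrices that SM define entry by entry are

$$\mathcal X_j=E(z_1v_1^{\mathrm T}),\qquad \Sigma_j=\eta_jE(z_1z_1^{\mathrm T}),\qquad\text{where}\quad \eta_j=\delta_j+\sigma_y^2+\sigma_x^2\sum_{r=1}^p\beta_r^2(t_j).$$

**Theorem 1.** *Assume the sampling model of §2.1 and conditions (C1)–(C3) of the Appendix. For each $j=q+2p,\ldots,T$, as $n_{j-p,j}\to\infty$,*

$$\sqrt{n_{j-p,j}}\,\{b_{qp}(t_j)-\beta(t_j)\}\xrightarrow{\mathcal D}N(0,V_j),\qquad V_j=\mathcal X_j^{-1}\Sigma_j(\mathcal X_j^{-1})^{\mathrm T}.$$

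The manuscript of SM gives the covariance as $\mathcal X_j^{-1}\Sigma_j\mathcal X_j^{-1}$, but the transpose cannot be dropped. For example, let $p=1$, $t_{j-q-1}=0$, $t_{j-q}=1$ and $x_i(t)=\zeta_i+t$, with $\zeta_i$ and all errors independent standard normal. Then $\Sigma_j=\eta_j\,\mathrm{diag}(1,2)$ and

$$\mathcal X_j=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \mathcal X_j^{-1}\Sigma_j\mathcal X_j^{-1}=\eta_j\begin{pmatrix}1&-3\\0&2\end{pmatrix},\qquad V_j=\eta_j\begin{pmatrix}3&-2\\-2&2\end{pmatrix}.$$

The middle matrix is not symmetric, so it cannot be a covariance.

The second step of the method computes $\hat\beta_r(t)=\sum_{j=q+2p}^T w_jb_{rj}$, where the $w_j$ are local linear weights at $t$ with kernel $K$ and bandwidth $h$. Put $n_0=\min_j n_{j-p,j}$. In proving their Theorem 2, SM use $\max_j|b_{rj}-\beta_r(t_j)|=O_p(n_0^{-1/2})$. When $T$ grows, this does not follow from bounds at individual time points. The next result recovers their expansion without that step, and it places no upper limit on $T$ in terms of $n_0$. It is not needed for Theorem 1.

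**Theorem 2.** *Assume the sampling model of §2.1 and conditions (C1)–(C5). In particular, the design is equidistant, $t$ is interior, and $K$ is symmetric with compact support. If $h\to0$, $Th\to\infty$ and $n_0h^4\to\infty$, then for $r=0,\ldots,p$,*

$$\hat\beta_r(t)=\beta_r(t)+\frac{h^2}{2}\beta_r''(t)\int x^2K(x)\,dx+o_p(h^2).$$

## 3. Discussion

The textbook proof and ours share two steps: computing the mean and covariance of $z_iu_i$, and applying the central limit theorem to their sum. They differ in the passage from that sum to the estimator. The textbook proof must show that the sample matrix converges in probability, that its inverse does too, and that a random factor converging to a constant can be replaced by that constant in a weak limit. Here the whole passage consists of the triangle inequality, one division, the variance of a sample mean and the Cauchy–Schwarz inequality.

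The saving therefore lies in what has to be proved. If all its supporting theorems are simply quoted, the textbook argument also takes only a few lines, and it needs only first moments of $z_1v_1^{\mathrm T}$. We use the second moments that SM assume, and in return obtain the finite-sample bound (A.3).

Invertibility of $\tilde{\mathcal X}_j$ serves in Theorem 1 only to define the estimator. If $\tilde{\mathcal X}_j$ is singular, the matrix $G=I-\mathcal X_j^{-1}\tilde{\mathcal X}_j$ in the proof has eigenvalue one. The right side of (A.2) is then at least one, so (A.2) holds whatever value the estimator is given. Theorem 1 thus extends to discrete data, where singular samples have positive probability.

## Appendix

*Technical conditions.* Conditions (C1)–(C3) are those of SM in the present notation.

(C1) Both $\mathcal X_j$ and $\tilde{\mathcal X}_j$ are invertible.

(C2) Every entry of $z_1v_1^{\mathrm T}$, and hence of its first column $z_1$, has a finite second moment.

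(C3) The variances $\delta_j$, $\sigma_x^2$ and $\sigma_y^2$ are finite.

The next two conditions concern Theorem 2 only.

(C4) The moments in (C2) and (C3) are bounded uniformly in $j$ and $T$, and $d=\min_j|\det\tilde{\mathcal X}_j|$ satisfies $1/d=O_p(1)$.

(C5) Each $\beta_r$ belongs to $C^2[0,1]$, $t_j=j/T$, $0<t<1$, and $K$ is a continuous, symmetric, compactly supported density.

SM require $d$ to be bounded away from zero, which implies $1/d=O_p(1)$. Their (C5) does not list the restrictions on the design, on $t$, or on the symmetry and support of $K$. We state them because their proof counts $O(Th)$ nonzero weights and invokes the usual interior bias formula for equidistant designs.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Convergence in distribution is equivalent to convergence of $Ef$ for every bounded Lipschitz function $f$. The central limit theorem states that $m^{-1/2}\sum_{i=1}^m W_i\xrightarrow{\mathcal D}N(0,V)$ for independent, identically distributed, centred vectors $W_i$ with finite covariance $V$. See van der Vaart (1998, Chapter 2) for both facts.

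*Proof of Theorem 1.* By (1),

$$u_i=\epsilon_i(t_j)+e_{yij}-\sum_{r=1}^p\beta_r(t_j)\,e_{xi,j-q-r+1}.$$

The vector $z_i$ is determined by $x_i$ and the errors $e_{xik}$ with $k\le j-q-p$. Given these variables, the terms of $u_i$ are independent and centred, and their variances add up to $\eta_j$. Hence

$$E(z_iu_i)=0,\qquad E(u_i^2z_iz_i^{\mathrm T})=\Sigma_j.\tag{A.1}$$

Put

$$D=\sqrt m\,\{b_{qp}(t_j)-\beta(t_j)\},\qquad S=\frac1{\sqrt m}\sum_{i=1}^m\mathcal X_j^{-1}z_iu_i,\qquad G=\frac1m\sum_{i=1}^m(I-\mathcal X_j^{-1}z_iv_i^{\mathrm T}).$$

Each sum has independent, identically distributed, centred terms. Therefore $E|S|^2=\operatorname{tr}V_j$ and $E|G|^2=\kappa/m$, where $\kappa=E|I-\mathcal X_j^{-1}z_1v_1^{\mathrm T}|^2$ is finite by (C2).

Equation (2) says that $D-S=GD$, so $\Delta=|D-S|$ satisfies $\Delta\le|G|\,(|S|+\Delta)$. Dividing by $\max(1,\Delta)$ gives

$$\min(1,\Delta)\le|G|\,(|S|+1).\tag{A.2}$$

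By the Cauchy–Schwarz inequality,

$$E\min(1,\Delta)\le(\kappa/m)^{1/2}\{(\operatorname{tr}V_j)^{1/2}+1\}.\tag{A.3}$$

For bounded Lipschitz $f$, the difference $|f(D)-f(S)|$ is at most a constant times $\min(1,\Delta)$, so $Ef(D)-Ef(S)\to0$. By (A.1) and the central limit theorem, $S\xrightarrow{\mathcal D}N(0,V_j)$. Hence $D$ has the same limit. ∎

The conditional law of $D$ depends on the pattern of missing values only through $m$. By bounded convergence, Theorem 1 therefore also holds unconditionally when $m\to\infty$ in probability.

*Proof of Theorem 2.* We expand a determinant over subjects, as in the Cauchy–Binet calculations of Dereziński, Warmuth & Hsu (2019), and count covariances as for a U-statistic (Hoeffding, 1948).

Fix $r$ and $j$, and index coordinates by $s=0,\ldots,p$. Let $a_{ir}=z_iu_i$, and let $a_{is}=z_iv_{is}$ for $s\ne r$. Cramer's rule applied to (2), followed by multilinearity of the determinant, gives

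$$N_j:=\{b_{rj}-\beta_r(t_j)\}\det\tilde{\mathcal X}_j=m^{-p-1}\sum_{\mathbf i}H_{\mathbf i},\qquad H_{\mathbf i}=\det(a_{i_00},\ldots,a_{i_pp}),$$

where $\mathbf i=(i_0,\ldots,i_p)\in\{1,\ldots,m\}^{p+1}$. A repeated index produces two parallel columns, so we may restrict the sum to tuples with distinct entries. The columns of $H_{\mathbf i}$ are then independent, and Hadamard's inequality yields

$$EH_{\mathbf i}^2\le\prod_{s=0}^pE|a_{1s}|^2\le B.$$

By (A.1), (C4) and boundedness of $\beta$, the constant $B$ can be chosen independently of $j$ and $T$.

Suppose that $i_r$ does not occur in a second tuple $\mathbf k$. Then $H_{\mathbf i}H_{\mathbf k}$ is linear in the centred vector $a_{i_rr}$, which is independent of all the other columns involved, so $E(H_{\mathbf i}H_{\mathbf k})=0$. At most $(p+1)m^{2p+1}$ pairs $(\mathbf i,\mathbf k)$ remain, and each contributes at most $B$. Thus $EN_j^2\le(p+1)B/n_0$ for every $j$. Markov's inequality and (C4) now give

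$$\Big|\sum_jw_j\{b_{rj}-\beta_r(t_j)\}\Big|\le\frac1d\sum_j|w_j|\,|N_j|=O_p\Big(n_0^{-1/2}\sum_j|w_j|\Big).\tag{A.4}$$

What remains is the standard bias calculation (Fan & Gijbels, 1996). With $\xi_j=(t_j-t)/h$ and $c_k=(Th)^{-1}\sum_j\xi_j^kK(\xi_j)$, the local linear weights are

$$w_j=\frac{K(\xi_j)(c_2-c_1\xi_j)}{Th\,(c_0c_2-c_1^2)}.$$

By (C5), each Riemann sum $c_k$ tends to $\int x^kK(x)\,dx$. In particular, $c_0\to1$, $c_1\to0$, and $c_2$ has a positive limit. It follows that

$$\sum_jw_j=1,\qquad\sum_jw_j\xi_j=0,\qquad\sum_jw_j\xi_j^2\to\int x^2K(x)\,dx,\qquad\sum_j|w_j|=O(1).$$

Since $|t_j-t|=O(h)$ uniformly over the nonzero weights, Taylor's formula gives

$$\sum_jw_j\beta_r(t_j)=\beta_r(t)+\frac{h^2}{2}\beta_r''(t)\int x^2K(x)\,dx+o(h^2).$$

Finally, (A.4) is $O_p(n_0^{-1/2})$, which is $o_p(h^2)$ because $n_0h^4\to\infty$. ∎
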